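# Critical-Point Bounds on Steady-State and Reward Estimation Performance for an Ergodic Markov Chain

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how unevenly the error of the sample-frequency estimator can be spread over reward directions, when only the eigenvalues of an $m$-state ergodic Markov chain are known. Our answer uses the zeros of the derivative of the characteristic polynomial. Specifically, 1) we give an exact spanning-tree formula comparing these zeros with the eigenvalues of the normalized asymptotic error covariance, whose correction terms all vanish precisely for directed cycles with self-loops; 2) we deduce that the asymptotic variance of any reward is at most $m/\delta-1$ times its steady-state variance, where $\delta$ is the distance from 1 to the other eigenvalues. This bound is best possible for every $m\ge2$ and $0<\delta\le1$. For any prescribed non-unity eigenvalues in $[0,1)$, we also determine one plus the worst variance ratio to within a factor 1.061.**

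## I. Introduction

Steady-state probabilities and average rewards of Markov chains are routinely estimated by averaging along a trajectory. Xue and Roy [1] related the accuracy of this estimator to the eigenvalues $1,\lambda_2,\dots,\lambda_m$ of the transition matrix. They enclosed the total squared error between multiples of a spectral sum, and bounded it using $\delta=\min_{j\ge2}|1-\lambda_j|$. For symmetric chains they also found the hardest reward to estimate. Its asymptotic variance is $2/\delta-1$ times its steady-state variance.

These results suggest a question. Once the states are weighted suitably, the spectrum fixes the total error of every chain, but it does not fix how that total is divided among rewards. How much of it can a single reward receive, and which graphs concentrate it most?

Several lines of work bear on this question. The weighted total error is Pearson's statistic, whose behavior under Markov dependence was studied in [2]. Variances of nonreversible chains can be controlled by variational formulas [3] or by a singular-value gap [4], [5], but these require more than the eigenvalues. Eigenvalue bounds for non-normal matrices generally lose a dimensional factor: see [6] for resolvents of contractions, [7] for sensitivity of the steady state, and [8] for edge expansion.

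Let $\tau$ denote the worst ratio of asymptotic to steady-state variance. The best eigenvalue-only bound on $\tau$ that we know of assigns the entire total to one reward:

$$\tau\le 2K-(m-1)\le(m-1)\Big(\frac2\delta-1\Big),\tag{1}$$

where $K=\sum_{j\ge2}(1-\lambda_j)^{-1}$ is Kemeny's constant [9].

Here we prove that

$$\tau\le K+\frac1\delta-1\le\frac m\delta-1,$$

and that the last bound is exact for $\delta\le1$. Dropping symmetry therefore replaces the 2 in the symmetric formula by exactly $m$. For large, slow chains this halves the $\delta$-bound in (1). The proof rests on an identity that links the whole error covariance to the critical points of the characteristic polynomial.

Section II formulates the problem. Section III proves the identity and shows that the resulting inequalities are sharp. Section IV applies it to rewards.

## II. Problem Formulation

We first fix the spectral notation (Section II-A), and then define the performance measures (Section II-B).

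### A. The Chain and Its Critical Points

Let $D=[d_{ij}]$ be the transition matrix of an ergodic (irreducible and aperiodic) chain on $m\ge2$ states. The chain starts from its steady-state vector $\pi$, and $\Delta=\mathrm{diag}\{\pi_i\}$. Its graph $G$ has an arc $i\to j$ when $d_{ij}>0$. We call a graph a **ring** if, apart from self-loops, it is one directed cycle through all its nodes.

We order the eigenvalues by distance from $\lambda_1=1$, so that $\delta=|1-\lambda_2|$. For $j\ge2$ put $z_j=1/(1-\lambda_j)$, and define

$$K=\sum_j z_j,\qquad M=\sum_j z_j^2,\qquad \alpha=\max_j\operatorname{Re}z_j .$$

The numbers $K$ and $M$ are real. Also $\operatorname{Re}z_j>0$, $K\le(m-1)\alpha$, and $\alpha\le1/\delta$.

The **critical points** $\xi_1,\dots,\xi_{m-1}$ are the zeros of $\chi'$, where $\chi(u)=\det(uI-D)$. None equals 1, and we put $\eta_j=1/(1-\xi_j)$. Let $E_k$ denote the $k$th elementary symmetric polynomial. Differentiating $\chi(1+t)/\chi'(1)=t\prod_j(1+tz_j)$ and comparing coefficients gives

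$$E_k(\eta)=(k+1)E_k(z).\tag{2}$$

### B. Estimator and Performance Measures

Let $\mathbf p$ be the vector of state frequencies in $N$ observations. For a reward vector $r$, let $C_r$ be the variance of the estimate $r^T\mathbf p$, and let $\sigma_r^2$ be the variance of $r$ under $\pi$.

Neither changes when a constant is added to $r$. We therefore work on $\mathcal C=\{r:\pi^Tr=0\}$, with inner product $\langle r,r'\rangle=r^T\Delta r'$. On this space $D$ is a contraction, and $Z=(I-D)^{-1}$ has eigenvalues $z_j$. Put $H=Z+Z^*$. Summing the covariances $\langle r,D^kr\rangle$ gives

$$C_r=\frac1N\langle r,(H-I)r\rangle-\frac2{N^2}\langle r,D(I-D^N)Z^2r\rangle .\tag{3}$$

Let $x_1\ge\dots\ge x_{m-1}$ be the eigenvalues of $H$, and put $\tau_j=x_j-1\ge0$. The $\tau_j$ are the eigenvalues of the normalized asymptotic error covariance. Our first performance measure is the **worst variance ratio**

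$$\tau=\tau_1=\max_{\sigma_r\ne0}\ \lim_{N\to\infty}\frac{NC_r}{\sigma_r^2}.$$

The second is the **weighted total squared error** $T_N=N\sum_i(p_i-\pi_i)^2/\pi_i$. By the central limit theorem for finite chains, $T_N$ converges in law to $T=\sum_j\tau_jY_j^2$, with independent standard normal $Y_j$. The mean of $T$ is $\sum_j\tau_j=2K-(m-1)$, which gives (1).

## III. Graphical Results on the Error Covariance

We first write the symmetric functions of $z$ and $x$ as sums over sets of states (Section III-A). We then compare the two sums term by term (Section III-B).

### A. Spectral Performance Analysis

For an $m\times m$ matrix $F$ and a nonempty set $R$ of states, define

$$\pi_R=\prod_{i\in R}\pi_i,\qquad [F]_R=-\det\begin{bmatrix}0&\mathbf 1^T\\ \mathbf 1&F_{RR}\end{bmatrix}.$$

Fix any $o\in R$, and subtract row and column $o$ from the other rows and columns indexed by $R$. This shows that

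$$[F]_R=\det\big[(\mathbf e_i-\mathbf e_o)^TF(\mathbf e_j-\mathbf e_o)\big]_{i,j\in R\setminus o},\tag{4}$$

where the $\mathbf e_i$ are the unit vectors. We say that $F$ *represents* an operator $B$ on $\mathcal C$ if $(\Delta r)^TF(\Delta r')=\langle r,Br'\rangle$ for all $r,r'\in\mathcal C$.

**Lemma 1:** If $F$ represents $B$, then

$$\det(I+tB)=\sum_{R\ne\emptyset}t^{|R|-1}\pi_R[F]_R .$$

*Proof:* Let $\Omega$ be the set of all states. The vectors $\mathbf e_i-\mathbf e_m$, $i<m$, form a basis of $\Delta\mathcal C$, and $\Delta^{-1}$ represents the identity. By (4),

$$\det(I+tB)=[\Delta^{-1}+tF]_\Omega\,/\,[\Delta^{-1}]_\Omega .$$

Expanding the bordered determinant in the diagonal entries $1/\pi_i$ gives

$$[\Delta^{-1}+tF]_\Omega=\frac1{\pi_\Omega}\sum_{R\neq\emptyset}t^{|R|-1}\pi_R[F]_R .$$

At $t=0$ only singletons contribute, and the value is $1/\pi_\Omega$. Dividing proves the lemma. ∎

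Next, observe the chain only when it is in $R$. This censored chain is irreducible, with stationary vector proportional to the restriction of $\pi$ [10]. Let $d^R_{ij}\ge d_{ij}$ be its transition probabilities. Let $G_R$ be its graph without self-loops, with weight $\pi_id^R_{ij}$ on the arc $i\to j$.

A *spanning tree* of $G_R$ is a set of $|R|-1$ arcs that connects $R$ when directions are ignored. Its weight is the product of its arc weights. Let $S_R$ be the total weight of all spanning trees. Let $A_R>0$ be the total weight of those directed toward a given root $o$.

**Lemma 2:** The number $A_R$ does not depend on $o$. If $F$ represents $Z$, then

$$[F]_R=\frac1{A_R},\qquad [F+F^T]_R=\frac{S_R}{A_R^2}.$$

*Proof:* The matrix $W=\Delta(I-D)$ has zero row and column sums. So does its Schur complement $W_R$ onto $R$, which is the out-degree Laplacian of $G_R$. Let $L$ be $W_R$ with row and column $o$ deleted.

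For $a,b\in\Delta\mathcal C$ we have $a^TFb=a^Tv$, where $v$ is any solution of $Wv=b$. If $b$ is supported in $R$, eliminating the other coordinates gives $W_Rv_R=b_R$. Taking $b=\mathbf e_j-\mathbf e_o$ and $v_o=0$ shows that the matrix in (4) is $L^{-1}$. Hence

$$[F]_R=\frac1{\det L},\qquad [F+F^T]_R=\det(L^{-1}+L^{-T})=\frac{\det(L+L^T)}{(\det L)^2}.$$

The directed matrix-tree theorem [11] gives $\det L=A_R$. This is independent of $o$ because $[F]_R$ is.

Since the column sums of $W_R$ also vanish, $W_R+W_R^T$ is the Laplacian of $G_R$ with directions ignored. The undirected matrix-tree theorem then gives $\det(L+L^T)=S_R$. ∎

Forest expansions of $Z$ and of Kemeny's constant are well established; see [12]. What we need is the comparison between the expansions for $Z$ and for $Z+Z^*$.

### B. Main Results

Let $U_R$ be the total weight of the spanning trees of $G_R$ in which some node has two or more outgoing arcs. These trees account for the entire difference between the error covariance and the critical points.

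**Theorem 1:** For every ergodic chain and every $1\le k\le m-1$,

$$E_k(x)=E_k(\eta)+\sum_{|R|=k+1}\pi_R\frac{U_R}{A_R^2}\ \ge\ E_k(\eta).\tag{5}$$

Equality always holds for $k=1$. For any given $k\ge2$, it holds if and only if $G$ is a ring. For a ring, the numbers $\tau_j$ are exactly the numbers $\xi_j/(1-\xi_j)$.

*Proof:* Suppose no node of a spanning tree has two outgoing arcs. Then exactly one node has none, and the tree is directed toward that node. Conversely, a tree directed toward a root has all out-degrees at most 1. Therefore

$$S_R=|R|A_R+U_R .$$

If $F$ represents $Z$, then $F+F^T$ represents $H$. Lemmas 1 and 2 give

$$E_k(x)-(k+1)E_k(z)=\sum_{|R|=k+1}\pi_R\frac{S_R-(k+1)A_R}{A_R^2},$$

and (5) follows from (2).

A tree on two nodes has one arc, so $U_R=0$ when $k=1$. If $G$ is a ring, every $G_R$ with $|R|\ge2$ is a directed cycle, so every $U_R$ vanishes. Then $x$ and $\eta$ agree as multisets.

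If $G$ is not a ring, some node $i$ has arcs to two other nodes $j$ and $l$. For $k\ge2$, choose $R\supseteq\{i,j,l\}$ with $|R|=k+1$. Both arcs belong to $G_R$ and extend to a spanning tree, so $U_R>0$. ∎

The next theorem shows that, for nonnegative spectra, all the inequalities (5) are sharp at once. The construction is a version of the winning-streak chain [13], with holding probabilities added.

**Theorem 2:** Let $\mu_1,\dots,\mu_{m-1}\in[0,1)$. There are ergodic chains $D_\varepsilon$, each with eigenvalues exactly $1,\mu_1,\dots,\mu_{m-1}$, for which $x\to\eta$ as multisets when $\varepsilon\to0$.

*Proof:* Take $0<\varepsilon<\min_i(1-\mu_i)$. Let $P$ be upper bidiagonal, with

$$P_{ii}=\mu_i,\quad P_{i,i+1}=1-\varepsilon-\mu_i\quad(i<m),\qquad P_{mm}=1-\varepsilon .$$

The chain $D_\varepsilon=P+\varepsilon\mathbf 1\mathbf e_1^T$ is ergodic. Since $P\mathbf 1=(1-\varepsilon)\mathbf 1$, both matrices induce the same map on $\mathbf R^m/\mathrm{span}(\mathbf 1)$, and its eigenvalues are the $\mu_i$. So $D_\varepsilon$ has the required spectrum.

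The balance equations are $(1-\mu_1)\pi_1=\varepsilon$ and

$$(1-\mu_i)\pi_i=(1-\varepsilon-\mu_{i-1})\pi_{i-1}\qquad(1<i<m).$$

Thus $\pi_i\sim\varepsilon/(1-\mu_i)$ for $i<m$, and $\pi_m\to1$. Each arc of the cycle $1\to2\to\dots\to m\to1$ has weight $\pi_id_{ij}\sim\varepsilon$. Every other arc between distinct nodes has weight $O(\varepsilon^2)$.

It follows that $W/\varepsilon$ tends to the Laplacian of a directed cycle with unit weights. Proper principal submatrices of this limit are invertible, so the Schur complements converge as well. For $|R|=k+1$ we obtain

$$A_R\sim\varepsilon^k,\qquad U_R=o(\varepsilon^k),\qquad \pi_R=O(\varepsilon^k).$$

Every correction term in (5) therefore tends to zero. Continuity of polynomial roots completes the proof. ∎

The cases $k=1,2$ of Theorem 1 give the relations that we use most:

$$\sum_jx_j=\sum_j\eta_j=2K,\qquad \sum_jx_j^2\le\sum_j\eta_j^2=K^2+3M .\tag{6}$$

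The last equality follows from (2), since $4K^2-6E_2(z)=4K^2-3(K^2-M)$. As a first consequence, the spectrum limits the fluctuations of the total error.

**Corollary 1:** For every ergodic chain,

$$\operatorname{Var}T\le2\sum_j\Big(\frac{\xi_j}{1-\xi_j}\Big)^2,$$

with equality exactly for rings. For prescribed non-unity eigenvalues in $[0,1)$, this is the least upper bound.

*Proof:* We have $\operatorname{Var}T=2\sum_j(x_j-1)^2$. Apply (6) and Theorems 1 and 2. ∎

## IV. Application: Worst-Case Reward Estimation

We now bound $\tau$. We treat arbitrary chains first, then chains with real eigenvalues, and then chains with few states. We close with a bound from a node-deleted subgraph.

**Theorem 3:** For every ergodic chain,

$$2\alpha-1\ \le\ \tau\ \le\ \alpha-1+\Big(K^2-3\sum_j(\operatorname{Im}z_j)^2\Big)^{1/2}\le\ K+\alpha-1\ \le\ \frac m\delta-1 .\tag{7}$$

For every reward $r$ and every $N\ge1$,

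$$C_r\le\sigma_r^2\left[\frac1N\Big(\frac m\delta-1\Big)+\frac{2m(m-1)}{N^2\delta^2}\right].\tag{8}$$

For each $m\ge2$ and $0<\delta\le1$, the supremum of $\tau$ over ergodic $m$-state chains with $|1-\lambda_2|=\delta$ equals $m/\delta-1$.

*Proof:* Complexify $\mathcal C$, and choose an orthonormal basis in which $Z$ is triangular. In this basis $H$ has diagonal entries $2\operatorname{Re}z_j$, so $x_1\ge2\alpha$.

Let $\Lambda=\mathrm{diag}\{\operatorname{Re}z_j\}$ in the same basis. By (6), the Frobenius norm of $H-\Lambda$ satisfies

$$\|H-\Lambda\|_F^2=\sum_jx_j^2-3\sum_j(\operatorname{Re}z_j)^2\le K^2-3\sum_j(\operatorname{Im}z_j)^2 .$$

Since $x_1\le\alpha+\|H-\Lambda\|_F$ and $K+\alpha\le m\alpha\le m/\delta$, we obtain (7).

Again by (6),

$$\|Z\|^2\le\operatorname{tr}Z^*Z=\tfrac12\Big(\sum_jx_j^2-2M\Big)\le\frac{K^2+M}2\le\frac{m(m-1)}{2\delta^2}.$$

The last term of (3) has absolute value at most $4\|Z\|^2\sigma_r^2/N^2$. This proves (8).

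For sharpness, apply Theorem 2 with every $\mu_i=1-\delta$. Then $\chi(u)=(u-1)(u-1+\delta)^{m-1}$, whose largest critical point is $1-\delta/m$. Hence $x_1\to m/\delta$. ∎

Since the $x_j$ sum to $2K$, Theorem 3 says that the largest can exceed half of their total by at most $\alpha$. The $\delta$-bound in (1) exceeds $m/\delta-1$ by $(m-2)(1/\delta-1)$. The improvement is thus strict when $m\ge3$ and $\delta<1$. For $\delta>1$, (1) is at least as good as $m/\delta-1$.

As an example, take the three-state ring with self-loop probabilities $3/4,3/4,0$. Its eigenvalues are $1,1/4,1/4$, and its critical points are $3/4$ and $1/4$. So $(\tau_1,\tau_2)=(3,1/3)$, and the reward $(1,-1,0)^T$ attains $m/\delta-1=3$. A symmetric chain with the same eigenvalues divides the same total as $(5/3,5/3)$.

*Remark:* For $m\ge4$ the supremum in Theorem 3 is not attained. Equality would force every non-unity eigenvalue to be $1-\delta$, and $G$ to be a ring. For a ring, $\chi(u)+c=\prod_i(u-d_{ii})$, where $c=\prod_i(1-d_{ii})>0$. A multiple zero of the derivative of a real-rooted polynomial must be a zero of that polynomial. But $1-\delta$ would be a multiple zero of $\chi'$ at which $\chi+c=c\ne0$.

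When all the eigenvalues are known and real, the largest critical point gives a nearly exact bound.

**Theorem 4:** Suppose that the eigenvalues of an ergodic chain are real, and let $\xi$ be its largest critical point. Then

$$1+\tau\le\sqrt{K^2+3M}\le\frac3{2\sqrt2}\cdot\frac1{1-\xi}.$$

For prescribed non-unity eigenvalues in $[0,1)$, the supremum of $1+\tau$ over ergodic chains therefore lies between $1/(1-\xi)$ and $1.061/(1-\xi)$.

*Proof:* The first inequality follows from (6). By Rolle's theorem $\lambda_2<\xi<1$, so $y=1/(1-\xi)$ exceeds every $z_j$. The equation $\chi'(\xi)/\chi(\xi)=0$ and Jensen's inequality with weights $z_j/K$ give

$$1=\sum_j\frac{z_j}{y-z_j}\ge\frac K{y-M/K}.$$

Thus $y\ge K+M/K$. The second inequality now follows from

$$9(K+M/K)^2-8(K^2+3M)=(K-3M/K)^2\ge0 .$$

Theorem 2 supplies the lower bound on the supremum. ∎

For very small chains the factor $3/(2\sqrt2)$ can be removed.

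**Theorem 5:** If an ergodic chain has $m\le3$ states, its critical points are real, and the largest one, $\xi$, satisfies $\tau\le\xi/(1-\xi)$.

*Proof:* Every two-state chain is a ring. For $m=3$, Theorem 1 gives $x_1+x_2=\eta_1+\eta_2$ and $x_1x_2\ge\eta_1\eta_2$. Hence $(\eta_1-\eta_2)^2\ge(x_1-x_2)^2$. So the $\eta_j$ are real, and the larger is at least $x_1$. Both are positive by (2), so the larger equals $1/(1-\xi)$. ∎

We conjecture that the factor in Theorem 4 can be replaced by 1 for all $m$, but we have not proved this. The corresponding exact bound does hold for all $m$ if we use the eigenvalues of a node-deleted subgraph.

**Theorem 6:** Delete the row and column of any one state from an ergodic $D$. Call the result $D^\circ$ and its characteristic polynomial $\chi^\circ$. The derivative of $(u-1)\chi^\circ(u)$ has a largest real zero $\zeta\in(0,1)$, and

$$\tau\le\frac\zeta{1-\zeta}.$$

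For prescribed eigenvalues of $D^\circ$ in $[0,1)$, this is the least upper bound.

*Proof:* Let the deleted state be $m$. Let $\Delta^\circ$ be the corresponding submatrix of $\Delta$, and let $\rho<1$ be the spectral radius of $D^\circ$. For $u>\rho$, the derivative in question equals

$$\chi^\circ(u)\big[1-(1-u)\operatorname{tr}(uI-D^\circ)^{-1}\big].$$

Here $\chi^\circ(u)$ and the trace are positive, and the trace tends to infinity as $u\downarrow\rho$. So $\zeta$ exists and lies in $(\rho,1)$. Put $s=1-\zeta$ and

$$g=(I-D^\circ)^{-1}(\Delta^\circ)^{-1},\qquad h=(\zeta I-D^\circ)^{-1}(\Delta^\circ)^{-1},\qquad b_j=s\pi_jh_{jj}.$$

Both matrices are nonnegative, and the equation defining $\zeta$ says that $\sum_jb_j=1$.

Expand the inverses as sums over walks, and split each walk at its first visit to $j$. Then $g_{ij}/g_{jj}$ is the probability of reaching $j$ from $i$ before $m$. The ratio $h_{ij}/h_{jj}$ is the same sum with an extra factor $1/\zeta$ per step. Hence $g_{ij}\le g_{jj}$ and $h_{ij}\ge h_{jj}g_{ij}/g_{jj}$. The identity $h=g+s\,h\Delta^\circ g$ now gives

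$$h_{ii}\ge g_{ii}+\sum_jb_j\frac{g_{ij}g_{ji}}{g_{jj}}.\tag{9}$$

Reversing time replaces $g$ by $g^T$, so also $g_{ij}\le g_{ii}$. With $v_i=\sqrt{g_{ii}}$, we therefore have $(v_iv_j-g_{ij})(v_iv_j-g_{ji})\ge0$. Equivalently,

$$g_{ij}+g_{ji}\le v_iv_j+\frac{g_{ij}g_{ji}}{v_iv_j}.\tag{10}$$

Let $w_i=h_{ii}/v_i>0$. By (9) and (10),

$$s\sum_j(g_{ij}+g_{ji})\pi_jw_j\le v_i+\frac1{v_i}\sum_jb_j\frac{g_{ij}g_{ji}}{g_{jj}}\le w_i .$$

So the nonnegative matrix $(g+g^T)\Delta^\circ$ has spectral radius at most $1/s$. It is similar to the symmetric matrix $(\Delta^\circ)^{1/2}(g+g^T)(\Delta^\circ)^{1/2}$.

For $r\in\mathcal C$, put $a=(\pi_ir_i)_{i<m}$. The proof of Lemma 2, with $R=\Omega$ and $o=m$, has $L^{-1}=g$. Therefore

$$\langle r,Hr\rangle=a^T(g+g^T)a\le\frac1s\sum_{i<m}\pi_ir_i^2\le\frac{\sigma_r^2}s .$$

Thus $x_1\le1/s$, which is the stated bound.

For sharpness, take a ring with self-loop probabilities $\mu_1,\dots,\mu_{m-1},1-\varepsilon$. Then $D^\circ$ has eigenvalues $\mu_i$, and $\chi'$ is the derivative of $(u-1+\varepsilon)\chi^\circ(u)$. By Theorem 1, $\tau\to\zeta/(1-\zeta)$ as $\varepsilon\to0$. ∎
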